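# CHRONOLOGICAL TRIMMING AND STRICT EXOGENEITY: SHARP THRESHOLDS IN POSSIBLY NONSTATIONARY MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Locally trimmed least squares (LTLS) restores the normal limit of a t-statistic by using only the data near $l_n$ chronological points. We ask when trimming removes the endogeneity itself, so that the retained data are close in total variation to data with a strictly exogenous regressor. Let the regressor be Gaussian and $I(d)$ with $1/2<d<3/2$, possibly nearly integrated, and keep one observation per point. The unordered sample is asymptotically exogenous if and only if $l_n=o(n^{2/(2d+1)})$, which for a unit root is $l_n=o(n^{2/3})$. Below this threshold, every procedure that ignores the order of the observations behaves as it does under strict exogeneity, uniformly over regression functions and error distributions. Above it, an explicit t-statistic diverges under the null. If the order is retained, the threshold falls to $\sqrt n$. For random walks with non-Gaussian increments of finite variance and a density of bounded variation, $l_n=o(n^{2/3}/\log n)$ suffices.

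## 1 Introduction

A persistent regressor that responds to past regression errors is predetermined but not strictly exogenous. Procedures designed for exogenous regressors can then have the wrong size in arbitrarily large samples. The available remedies are attached to particular statistics. The IVX instruments of Phillips and Magdalinos (2009) and Kostakis, Magdalinos and Stamatogiannis (2015) give normal t-ratios under near integration. Magdalinos and Petrova (2025) extend this approach to all autoregressive roots, and Kasparis (2026) extends it to fractional and heavy tailed regressors. Pitarakis (2025) obtains chi-squared limits by randomly reweighting squared residuals. In each case a new estimator or test requires a new limit theorem.

Our starting point is the LTLS method of Hu, Kasparis and Wang (2020; HKW hereafter). In the model
$$y_k=\mu+\beta f(x_k)+u_k,\qquad k=1,\dots,n,\tag{1}$$
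they instrument $f(x_k)$ by $K_{kn}f(x_k)$, where
$$K_{kn}=\sum_{j=1}^{l_n}K[c_n(k/n-\tau_j)],\qquad \tau_j=\frac{j}{l_n+1}.$$
Using the martingale limit theorem of Wang (2014), they show that the t-statistic is asymptotically $N(0,1)$ when $l_n/c_n\to0$ and $c_n/n\to0$.

Unlike the other remedies, LTLS can be read as an operation on the data, since a compactly supported kernel simply discards most dates. This suggests a stronger question. *How many chronological points can be kept if no statistic at all is to detect the endogeneity?*

We find that the wide kernel windows of HKW leave the endogeneity fully detectable, whereas windows of a single date need not. For single dates the answer depends on whether the statistic may use the time order. Most regression methods do not use it. Examples are least squares, quantile, kernel, nearest neighbour and isotonic regression, regression trees and rank tests. For such methods the sharp condition is
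$$l_n=o\big(n^{2/(2d+1)}\big).\tag{2}$$
For methods that may use the order, it is $l_n=o(\sqrt n)$.

The exponents have a simple interpretation. If the dates are $m\approx n/l_n$ apart, a retained error has squared correlation of order $1/m$ with the retained regressor path. When the order is visible, each error contributes this much information, for a total of $l_n/m$. When the order is hidden, the path is seen only through its histogram, which has about $l_n^{d-1/2}$ informative bins. The total is then $l_n^{d-1/2}/m$, which vanishes exactly under (2).

The closest earlier results that compare whole samples are Le Cam equivalences. Grama and Neumann (2006) relate stationary nonparametric autoregression to regression, and Delattre and Hoffmann (2002) relate a null recurrent diffusion to mixed Gaussian white noise. Those results hold over smoothness classes and allow the data to be transformed. Here the retained values are left unchanged and the regression function is unrestricted. Thinning is also a classical route to approximate independence (e.g. Yu, 1994), but that argument needs mixing, which fails for the nonstationary regressors considered here. The gain from hiding the order resembles privacy amplification by shuffling (Erlingsson et al., 2019), and our proof uses an inequality for permutation mixtures due to Han and Niles-Weed (2024).

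Section 2 gives a general inequality and the thresholds. Section 3 draws the consequences for inference and exhibits a t-test that fails beyond (2). Section 4 contains the proofs.

We write $\mathrm{TV}$ for total variation distance, with values in $[0,1]$, and $\mathrm{KL}$ for Kullback–Leibler divergence. The standard normal density is $\varphi$, and $\gamma_N$ is the law $N(0,I_N)$. The symbol $\preceq$ denotes the positive semidefinite order, $[x]$ is the integer part, and $\nabla a_i=a_{i+1}-a_i$. Positive constants $c,C$ may change from line to line and do not depend on $n$ or on the dates.

## 2 Asymptotics for locally trimmed samples

For random vectors $x,u\in\mathbb R^N$, let $\Pi(x,u)$ be the unordered collection of the pairs $(x_j,u_j)$. Let $u^*$ be a copy of $u$ that is independent of $x$, and set
$$\Delta(x,u)=\mathrm{TV}\big(\Pi(x,u),\Pi(x,u^*)\big),\qquad \Delta^{\rm ord}(x,u)=\mathrm{TV}\big((x,u),(x,u^*)\big).$$
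Given retained dates $k_1<\dots<k_N\le n$, we write $\Delta_n$ and $\Delta_n^{\rm ord}$ for these distances applied to $(x_{k_j})_{j\le N}$ and $(u_{k_j})_{j\le N}$. Put $k_0=0$. The dates are *$m$-separated* if $k_j-k_{j-1}\ge m$ for all $j$.

We use the following conditions.

- **A1** (innovations): the pairs $(\xi_{k+1},u_k)$, $k\ge0$, are i.i.d., and $\xi_k\sim N(0,1)$.

- **A1\*** (Gaussian endogeneity): A1 holds, and $(\xi_{k+1},u_k)$ is standard bivariate normal with correlation $\delta$, where $0<|\delta|<1$.

- **A2** (regressor): $x_k=\sum_{i=1}^k\phi_{k-i}\xi_i$, where $\phi_0\neq0$ and the $\phi_i$ may depend on $n$. For some fixed $d\in[0,3/2)$:
  - (a) $|\nabla^q\phi_i|\le C(i+1)^{d-1-q}$ for $q=0,1,2$ and $0\le i\le n$;
  - (b) the power series $b(z)=(1-z)^{-d}/\sum_i\phi_iz^i$ satisfies $\sum_{i<n}|b_i|\le C$.

- **A3** (nonstationarity): $d>1/2$, and $\phi_i\ge c(i+1)^{d-1}$ for $i_0\le i\le n$, where $i_0\ge0$ is fixed.

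- **A4** (chronological points): $N=l_n$ and $k_j=[n\tau_j]$, where $l_n\to\infty$ and $l_n/n\to0$.

A1 restricts neither the law of $u_k$ nor its dependence on $\xi_{k+1}$. Conditions A1\* and A3 are used only for the converse results.

With $\rho=1+O(1/n)$ and zero initial values, A2 covers $(1-\rho L)^dx_k=\xi_k$. For $d\ge1$ it also covers $(1-\rho L)(1-L)^{d-1}x_k=\xi_k$. When $d>1/2$, these models satisfy A3 with $i_0=0$, and they include both simulation designs of HKW. Stable and invertible ARMA dynamics with positive long-run multiplier can be added at the cost of increasing $i_0$. We write $H=d-1/2$ throughout.

The basic result is a finite sample inequality that requires no time series structure beyond predeterminedness.

**Theorem 1.** *Let $(x,e)\in\mathbb R^N\times\mathbb R^N$ be centred Gaussian, with $e\sim\gamma_N$ and $\operatorname{cov}(x_i,e_j)=0$ for $i\le j$. Suppose that, for some $s>0$ and $r\ge0$,*
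$$\operatorname{var}(x)\succeq s^2I,\qquad \operatorname{cov}(x,e)\operatorname{cov}(x,e)'\preceq r^2\operatorname{var}(x).$$
*Then, with an absolute constant $C$,*
$$\Delta(x,e)^2\le C\,r^2\,\frac{E\max_j|x_j|}{s}.$$

*Remark 1.* The smallest admissible $r$ is the largest canonical correlation between $x$ and $e$. The corresponding bound for the ordered sample is $CNr^2$. Hiding the order therefore replaces the number of observations by the range of the regressor in units of $s$.

**Theorem 2.** *Suppose that A1 and A4 hold.*

*(a) Under A2, $(\Delta_n^{\rm ord})^2\le Cl_n^2/n$ and*
$$\Delta_n^2\le\begin{cases}C\,l_n^{\,d+1/2}/n,&1/2<d<3/2,\\ C\,l_n\log n/n,&0\le d\le1/2.\end{cases}$$

*(b) If $x_k=\rho x_{k-1}+\xi_k$ and $x_0=0$, then $\sup_{|\rho|\le1}\Delta_n^2\le Cl_n^{3/2}/n$, with an absolute constant $C$.*

For nonstationary regressors these thresholds are exact.

**Theorem 3.** *Suppose that A1\*, A2 and A3 hold.*

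*(a) Under A4, $\Delta_n\to0$ if and only if $l_n/n^{2/(2d+1)}\to0$. If this ratio tends to infinity, then $\Delta_n\to1$.*

*(b) Under A4, $\Delta_n^{\rm ord}\to0$ if and only if $l_n/\sqrt n\to0$. If this ratio tends to infinity, then $\Delta_n^{\rm ord}\to1$.*

*(c) Let $i_0=0$ and retain all dates with $K_{kn}>0$, where $\{K>0\}$ is a bounded interval of positive length, $l_n/c_n\to0$ and $c_n/n\to0$. Then $\Delta_n\to1$.*

*Remark 2.* The persistence need not be known. By Theorem 2, an upper bound $\bar d\in(1/2,3/2)$ on the memory is enough to choose $l_n$. The choice $l_n=o(n^{2/3})$ covers every $d\le1$ and, uniformly, every autoregressive root in $[-1,1]$.

For a random walk, normality can be dropped from the sufficiency result at the cost of a logarithm.

**Theorem 4.** *Let $(\xi_{k+1},u_k)$ be i.i.d., where $\xi_k$ has mean zero, variance one and a density of bounded variation. Let $x_k=\xi_1+\dots+\xi_k$. If A4 holds and $l_n=o(n^{2/3}/\log n)$, then $\Delta_n\to0$.*

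## 3 LTLS estimation and inference

The dates in A4 correspond to $c_n=n$ and $K=1_{(-1,0]}$, a boundary case outside the theory of HKW. If the same kernel is used for demeaning, LTLS is then least squares on the retained dates.

Our bounds apply to any model $y_k=F(x_k,u_k)$ with $F$ measurable. Let $T$ be any statistic, possibly randomised, of the unordered pairs $(x_{k_j},y_{k_j})$. Let $T^*$ be the same statistic when the errors are independent of the whole regressor path. Since $T$ is computed from $\Pi(x,u)$,
$$\sup_{F,\,T,\,B}\big|P(T\in B)-P(T^*\in B)\big|\le\Delta_n.\tag{3}$$
Size, power, coverage and bounded risks therefore all carry over from the exogenous model when $\Delta_n\to0$.

*Remark 3.* Here are three instances of (3).

1. Let the errors in (1) be normal with mean zero, and let $f$ be any vector of $p\le l_n-2$ functions for which the design has full rank almost surely. Every classical t-ratio is then within $\Delta_n$ of Student's $t_{l_n-p-1}$ under its null. No homogeneity or continuity of $f$ is needed, and $p$ may grow.
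2. If $F$ does not depend on $x$, a level $\alpha$ permutation test based on any statistic of the unordered pairs has size at most $\alpha+\Delta_n$. The errors need have no moments.
3. Model selection and cross-validation with random folds, when carried out on the retained pairs, are part of $T$ and need no separate argument.

We next show that an IV t-test already fails beyond (2). Fix a smooth nonzero $\chi\ge0$ supported in $[1,2]$. For $m$-separated dates, define
$$\psi(t)=\int\sin(\lambda t)\chi(\lambda)\,d\lambda,\qquad z_j=\frac{x_{k_j}}{m^H},\qquad Z_j=\sum_{i=1}^N\psi(z_i-z_j).$$
The instrument $Z_j$ is the derivative of a kernel smooth of the design, as in the average derivative estimator of Powell, Stock and Stoker (1989). Since $\psi$ is odd, $\sum_jZ_j=0$ and the intercept drops out. For the hypothesis $\beta=\beta_0$ in (1), consider
$$\tilde T=\frac{\sum_jZ_j\,[y_{k_j}-\beta_0f(x_{k_j})]}{(\sum_jZ_j^2)^{1/2}}.$$
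This statistic ignores the order. With exogenous standard normal errors it is exactly $N(0,1)$ under the null.

**Theorem 5.** *Suppose that A1\*, A2 and A3 hold. Let the dates be $m$-separated with $m>2i_0$, let at least $N/4$ of the gaps $k_{j+1}-k_j$, $1\le j<N$, be at most $2m$, and let $N\to\infty$.*

*(a) If $N^H/m\to\infty$, then $|\tilde T|\to_P\infty$ under the null, and $\Delta_n\to1$.*

*(b) If $\liminf N^H/m>0$, then $\liminf\Delta_n>0$.*

*Both statements also hold along subsequences.*

*Remark 4.* The generality of (3) has a price. For a linear regression on a unit root process, the standard error is of order $(nl_n)^{-1/2}$, so (2) permits rates just short of $n^{5/6}$. For their single t-test, HKW attain rates just short of $n$, under martingale difference assumptions on the innovations. Theorem 3 shows that, for equispaced points, this loss is necessary for (3) to vanish. We do not treat vector regressors, and the converse does not cover dates that violate the spacing condition of Theorem 5.

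## 4 Proofs of main results

### 4.1 Preliminaries

We use three lemmas, which are proved in Sections 4.6–4.8. The first is a special case of results of Han and Niles-Weed (2024).

**Lemma 1.** *Let $P_1,\dots,P_N$ have positive densities $p_j$ and average $\bar P$. Let $\mathbb P$ be the law of independent draws from $P_1,\dots,P_N$, listed in uniformly random order. If $N^{-2}\sum_{i,j}\int p_j^2/p_i\le3/2$, then $\mathrm{KL}(\mathbb P\,\|\,\bar P^{\otimes N})\le\log2$.*

The second controls many martingales at once, each observed for a random number of steps. Bounding them one at a time would lose an iterated logarithm.

**Lemma 2.** *Let $X_1,\dots,X_N$ be square integrable martingale differences in a separable Hilbert space, with filtration $\{\mathcal G_j\}$. Let $a(j)\in\mathbb Z$ be $\mathcal G_{j-1}$-measurable. Put $I_a=\{j:a(j)=a\}$, $N_a=|I_a|$, $J_a=\lceil\log_2(1+N_a)\rceil$, $A=1+\max_j|a(j)|$ and*
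$$M_a=\sum_{j\in I_a}X_j,\qquad T_a=\sum_{j\in I_a}\big(\|X_j\|^2+E[\|X_j\|^2\mid\mathcal G_{j-1}]\big).$$
*Then*
$$E\sum_{a:N_a>0}\frac{\|M_a\|^2}{2N_a+T_a}\le E\Big[\sum_{a:N_a>0}\frac{T_a}{N_a}+4A+4\sum_a|\nabla^2J_a|\Big].$$

**Lemma 3.** *Suppose that A1 and A2 hold and the dates are $m$-separated. Let $x=(x_{k_j})_{j\le N}$ and $e=(\xi_{k_j+1})_{j\le N}$. Then:*

*(a) $\operatorname{var}(x)\succeq cm^{2d-1}I$;*

*(b) $\operatorname{cov}(x,e)\operatorname{cov}(x,e)'\preceq(C/m)\operatorname{var}(x)$;*

*(c) if $d>1/2$, $0\le k<k+t\le n$ and $s\ge1$, then*
$$\|x_{k+t}-x_k\|_2\le Ct^H,\qquad \big\|E[x_{k+t}-x_k\mid\xi_i,\ i\le k-s]\big\|_2\le Cts^{H-1}.$$

### 4.2 Proof of Theorem 1

Rescale so that $s=2$, and put $\kappa=1/20$. Since $E|x_1|\ge1$, we may assume $0<r\le1/30$. Then $\varepsilon:=\sqrt2\,r\le\kappa$.

*Step 1: extracting the factor $r^2$.* The matrix $B=\operatorname{cov}(x,e)/\varepsilon$ is strictly lower triangular, and $BB'\preceq\operatorname{var}(x)/2$. Hence $\Sigma=\operatorname{var}(x)-BB'-2I\succeq0$. Take independent vectors $g\sim N(0,\Sigma)$ and $\eta,\zeta^{1},\dots,\zeta^{4}\sim\gamma_N$. Comparing covariances shows that $(x,e)$ can be realised as
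$$w^0=g+B\eta,\qquad w=w^0+\zeta^1,\qquad x=w+\zeta^2,$$
$$v=\kappa\eta+\sqrt{1-\kappa^2}\,\zeta^3,\qquad e=(\varepsilon/\kappa)v+\sqrt{1-\varepsilon^2/\kappa^2}\,\zeta^4.$$
With $\mathcal G_j=\sigma(g,\zeta^1,\eta_1,\dots,\eta_j)$, the variable $w_j$ is $\mathcal G_{j-1}$-measurable.

Let an arrow denote rearrangement in increasing order of $x$, and put
$$\mathcal K(e)=E\,\mathrm{KL}\big(\mathrm{Law}(e^\uparrow\mid x^\uparrow)\,\|\,\gamma_N\big).$$
This is the divergence of $\Pi(x,e)$ from $\Pi(x,e^*)$, so $\Delta(x,e)^2\le\mathcal K(e)/2$ by Pinsker's inequality. Define $\mathcal K(v)$ in the same way.

For $0\le t\le1$ and independent $Y$ and $\zeta\sim\gamma_N$, the entropy decay of the Ornstein–Uhlenbeck semigroup, a consequence of Gross (1975), states that
$$\mathrm{KL}(tY+\sqrt{1-t^2}\,\zeta\,\|\,\gamma_N)\le t^2\,\mathrm{KL}(Y\,\|\,\gamma_N).$$
The rearranged $\zeta^4$ has law $\gamma_N$ and is independent of $(x,v)$. Thus $\mathcal K(e)\le(\varepsilon/\kappa)^2\mathcal K(v)$, and it remains to show that
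$$\mathcal K(v)\le C\,E\max_j|x_j|.\tag{4}$$

*Step 2: reduction to cells.* Let $a(j)=\lfloor w_j/\kappa\rfloor$, and use the notation of Lemma 2. Given $(w,\eta)$, the pairs $(x_j,v_j)$ are independent with laws
$$P_j=N(w_j,1)\otimes N(\kappa\eta_j,1-\kappa^2).$$
Put $Q_j=N(w_j,1)\otimes N(0,1)$. For each occupied cell $a$, let $\bar P_a$ and $\bar Q_a$ be the averages over $j\in I_a$. Let $\mathbb P_a$ be the conditional law of the cell's pairs, listed in random order.

Form a reference sample by drawing $N_a$ independent pairs from $\bar Q_a$ in each cell and pooling them. Its second coordinates are i.i.d. $N(0,1)$ and independent of its first coordinates. After sorting, its unconditional law is therefore $\nu\otimes\gamma_N$ for some $\nu$. The chain rule, followed by convexity and data processing, gives
$$\mathcal K(v)\le\mathrm{KL}\big((x^\uparrow,v^\uparrow)\,\|\,\nu\otimes\gamma_N\big)\le E\sum_{a:N_a>0}D_a,\qquad D_a:=\mathrm{KL}(\mathbb P_a\,\|\,\bar Q_a^{\otimes N_a}).\tag{5}$$

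*Step 3: the cost of a cell.* Let $W_j=\exp(\eta_j^2/20)$ and $S_a=\sum_{j\in I_a}W_j$. Note that $EW_j<1.1$ and $EW_j^6<\infty$. Call an occupied cell *good* if $S_a\le2N_a$.

In every occupied cell, convexity gives
$$D_a\le\sum_{j\in I_a}\max_{i\in I_a}\mathrm{KL}(P_j\|Q_i)\le C\sum_{j\in I_a}(1+\eta_j^2)\le CS_a.$$
List the $W_j$, $j\in I_a$, in time order, and continue the list with independent copies. Because $a(j)$ is predictable, optional skipping shows that this sequence is i.i.d., also conditionally on $N_a>0$. Its partial sums $S^{(q)}$ satisfy
$$E\big[S^{(q)}1\{S^{(q)}>2q\}\big]\le Cq^{-5}E\big(S^{(q)}-qEW_1\big)^6\le Cq^{-2}.$$
Summing over $q$ yields
$$E\big[S_a1\{S_a>2N_a\}\big]\le CP(N_a>0).\tag{6}$$
At most $2A$ cells are occupied. The cells that are not good therefore contribute at most $C\,EA$ to (5).

Now let $a$ be good. Each coordinate of $\mathbb P_a$ has law $\bar P_a$, so
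$$D_a=\mathrm{KL}(\mathbb P_a\|\bar P_a^{\otimes N_a})+N_a\mathrm{KL}(\bar P_a\|\bar Q_a).\tag{7}$$
For $i,j\in I_a$,
$$\int\frac{p_j^2}{p_i}=\exp\Big\{(w_i-w_j)^2+\frac{\kappa^2(\eta_i-\eta_j)^2}{1-\kappa^2}\Big\}\le e^{\kappa^2}(W_iW_j)^{0.15}.$$
By Jensen's inequality, the average over $i,j\in I_a$ is at most $e^{\kappa^2}2^{0.3}<3/2$. Lemma 1 bounds the first term of (7) by $\log2$.

For the second term, let $p(t\mid\eta_j)$ be the $N(\kappa\eta_j,1-\kappa^2)$ density. Define
$$X_j(y,t)=\varphi\big(y+\kappa a(j)-w_j\big)\,\big[p(t\mid\eta_j)-\varphi(t)\big],$$
as an element of $L^2\big(dy\,dt/[\varphi(|y|+\kappa)\varphi(t)]\big)$. Since $Ep(t\mid\eta_j)=\varphi(t)$, the $X_j$ are martingale differences. Gaussian integration gives $\|X_j\|^2\le Ce^{\kappa^2\eta_j^2}\le CW_j$, and hence $T_a\le CS_a$.

The density of $\bar Q_a$ at $(y+\kappa a,t)$ is at least $\varphi(|y|+\kappa)\varphi(t)$. Bounding KL by the $\chi^2$ divergence, we obtain on good cells
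$$N_a\mathrm{KL}(\bar P_a\|\bar Q_a)\le\frac{\|M_a\|^2}{N_a}\le\frac{C\|M_a\|^2}{2N_a+T_a}.$$
By (6), $E\sum_{a:N_a>0}T_a/N_a\le C\,EA$. Lemma 2 now gives
$$\mathcal K(v)\le C\,EA+C\,E\sum_a|\nabla^2J_a|.\tag{8}$$

*Step 4: regularity of the cell counts.* Given $w^0$, the count $N_a$ is a sum of independent Bernoulli variables with mean
$$\Lambda_a=\sum_j\int_0^\kappa\varphi(\kappa a+t-w_j^0)\,dt.$$
As a function of real $a$, $e^{\kappa^2a^2/2}(1+\Lambda_a)$ is a positive mixture of log-convex functions, so it is log-convex. Thus $h_a=\log_2(1+\Lambda_a)$ satisfies $\nabla^2h_a\ge-\kappa^2/\log2\ge-1$. Also $\nabla^2h_a\ge-2h_{a+1}\ge-3\Lambda_{a+1}$. The negative part therefore obeys
$$(\nabla^2h_a)^-\le3\min(1,\Lambda_{a+1}).\tag{9}$$

We also have
$$E\big[|J_a-h_a|\,\big|\,w^0\big]\le C\min(1,\Lambda_a).\tag{10}$$
If $\Lambda_a\le1$, this follows from $J_a\le N_a$ and $h_a\le2\Lambda_a$. If $\Lambda_a>1$, apply $|\log t|\le t+1/t$ to $t=(1+N_a)/(1+\Lambda_a)$ and use
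$$E\big[(1+N_a)^{-1}\mid w^0\big]=\int_0^1E[y^{N_a}\mid w^0]\,dy\le\int_0^1e^{-\Lambda_a(1-y)}dy\le\Lambda_a^{-1}.$$

Since $J$ has finite support, $\sum_a\nabla^2J_a=0$, and so $\sum_a|\nabla^2J_a|=2\sum_a(\nabla^2J_a)^-$. Moreover $\min(1,\Lambda_a)\le2(1-e^{-\Lambda_a})\le2P(N_a>0\mid w^0)$. Hence (9) and (10) imply
$$E\sum_a|\nabla^2J_a|\le C\sum_aP(N_a>0)\le C\,EA.$$
Finally, $A\le2+\max_j|w_j|/\kappa$, and $E\max_j|w_j|\le E\max_j|x_j|$ by Jensen's inequality. Together with (8), this proves (4). $\Box$

### 4.3 Proofs of Theorems 2 and 3

Under A4, put $m=[n/(l_n+1)]$. Every gap $k_j-k_{j-1}$ is $m$ or $m+1$.

*Theorem 2.* Under A1, the errors $u_{k_j}$ are obtained from $e_j=\xi_{k_j+1}$ by applying one Markov kernel independently to each coordinate. This operation does not need the order, and it turns $e^*$ into $u^*$. It therefore suffices to bound the distances with $e$ in place of $u$.

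For (a), Lemma 3(b) gives $r^2\le C/m$. If $d>1/2$, Lemma 3(a) gives $s\ge cm^H$, while Lemma 3(c) and Dudley's entropy bound give $E\max_{k\le n}|x_k|\le Cn^H$. By Theorem 1,
$$\Delta_n^2\le Cm^{-1}(n/m)^H\le Cl_n^{1+H}/n.$$
If $d\le1/2$, Lemma 3(a) applied with separation one gives $s\ge c$. In this case $\operatorname{var}(x_k)\le C\log n$, so $E\max_k|x_k|\le C\log n$. Theorem 1 again gives the claim.

Let $r_1,\dots,r_N\le r$ be the canonical correlations. For the ordered sample, the divergence is $-\frac12\sum_i\log(1-r_i^2)\le Nr^2$ when $r^2\le1/2$. Pinsker's inequality gives the bound on $\Delta_n^{\rm ord}$, which is trivial when $r^2>1/2$.

For (b), put $\sigma^2=\sum_{i<m}\rho^{2i}$. The variables $\omega_j=x_{k_j}-\rho^{k_j-k_{j-1}}x_{k_{j-1}}$ are independent, with variances in $[\sigma^2,2\sigma^2]$. The linear map $x\mapsto\omega$ is invertible with norm at most 2, so we may take $s=\sigma/2$. The variable $e_j$ is correlated only with $\omega_{j+1}$. Its coefficient there is the smallest in modulus among at least $m$ innovations, so $r^2\le1/m$.

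Summation by parts gives $\max_j|x_{k_j}|\le2\max_j|\sum_{i\le j}\operatorname{sgn}(\rho)^{k_i}\omega_i|$, where $\operatorname{sgn}(0)=1$. By Doob's inequality, the expectation is at most $C\sigma\sqrt N$. Theorem 1 yields $\Delta_n^2\le C\sqrt N/m$. $\Box$

*Theorem 3.* Under A4, $N^H/m$ is of exact order $l_n^{d+1/2}/n$. Part (a) therefore follows from Theorems 2 and 5. In part (c), the retained dates form blocks of consecutive integers whose lengths diverge, so Theorem 5(a) applies with $m=1$.

For part (b), sufficiency is in Theorem 2. Let $r_i$ now be the canonical correlations of $(x_{k_j})$ and $(u_{k_j})$. By A3 and Lemma 3(c),
$$\sum_ir_i^2=\sum_j\operatorname{var}E[u_{k_j}\mid x_{k_1},\dots,x_{k_N}]\ge\sum_{j<N}\operatorname{corr}^2(u_{k_j},x_{k_{j+1}}-x_{k_j})\ge\frac{cN}{m}.$$
The Hellinger affinity of the two ordered laws is
$$\prod_i\frac{(1-r_i^2)^{1/4}}{(1-r_i^2/4)^{1/2}}\le\exp\Big(-\frac18\sum_ir_i^2\Big).$$
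Hence $\Delta_n^{\rm ord}\ge1-\exp(-cl_n^2/n)$. $\Box$

### 4.4 Proof of Theorem 4

Let $m=[n/(l_n+1)]$ and $q=[m/3]$, and measure $x$ in units of $\sqrt q$. Let $p$ be the density of $q^{-1/2}(\xi_1+\dots+\xi_q)$.

The function $|Ee^{i\lambda\xi_1}|^2$ equals $1-\lambda^2+o(\lambda^2)$ near zero, is below one elsewhere, and is $O(\lambda^{-2})$ at infinity. It is therefore at most $(1+c\lambda^2)^{-1}$, so
$$|\hat p(\lambda)|\le\vartheta(\lambda):=(1+c\lambda^2/q)^{-q/2}.$$
For large $n$ we have $q\ge\log n$. Since $(1+t/q)^q$ increases with $q$, it follows that $\int\vartheta\le C$. For $\epsilon=c_1/\sqrt{\log n}$ with $c_1$ small enough, it also follows that
$$\sum_{h\ge1}\vartheta(\pi h/\epsilon)\le\sum_{h\ge1}(e^6h^2)^{-(\log n)/2}\le Cn^{-3}.\tag{11}$$

*Step 1: routing the walk through a lattice.* Put $k_{N+1}=n$. Block $j$ consists of the pairs $(\xi_{k+1},u_k)$ with $k_j\le k<k_{j+1}$. Let $b_j$ be the position of the walk before the last $2q$ steps of the block. Then $x_{k_{j+1}}-b_j$ has density $p*p$.

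We modify this last move. Draw a label $a_{j+1}=a\in\epsilon\mathbb Z$ with probability proportional to $p(a-b_j)$. Then set $x_{k_{j+1}}=a_{j+1}+\zeta_{j+1}$, where $\zeta_{j+1}$ is an independent draw from $p$.

For fixed $y$, the $\epsilon$-periodic function $b\mapsto\epsilon\sum_ap(a-b)p(y+b-a)$ has mean $(p*p)(y)$. For $h\ne0$, its $h$-th Fourier coefficient is bounded in modulus by
$$\frac1{2\pi}\int|\hat p(\lambda)\hat p(\lambda+2\pi h/\epsilon)|\,d\lambda\le C\vartheta(\pi h/\epsilon).$$
Likewise, $b\mapsto\epsilon\sum_ap(a-b)$ has mean one and coefficients $\hat p(2\pi h/\epsilon)$. By (11), for almost every $b_j$ the modified transition density is within $Cn^{-3}$ of $p*p$ almost everywhere. This suffices because $b_j$ has a density.

The density $p*p$ puts mass at most $2n^{-2}$ outside $[-n,n]$, so the two transitions differ by at most $Cn^{-2}$ in total variation. The retained samples can thus be coupled to agree with probability $1-O(1/n)$. We work with the modified walk from now on. The coupling and Kolmogorov's inequality give $\max_j|x_{k_j}|=O_P(\sqrt N)$. Also $\max_j|\zeta_j|=O_P(\sqrt N)$, so $\max_j|a_j|=O_P(\sqrt N)$.

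*Step 2: an information bound.* We use the stack representation familiar from bandit theory. If $j$ is the $i$-th index with $a_j=a$, place the vector
$$(\zeta_j,u_{k_j},u_{k_j+1},\dots,u_{k_j+q-1})$$
in slot $(a,i)$. Fill unused slots with independent copies. Each slot is chosen before its vector is drawn, and no slot is used twice. Successive conditioning then shows that the slots are i.i.d. Their components form independent arrays $\mathcal Z,U^1,\dots,U^q$.

Let $\nu_a=\#\{j:a_j=a\}$. The unordered sample is $\{(a+\mathcal Z_{a,i},U^1_{a,i}):i\le\nu_a\}$. Replacing $U^1$ by an independent copy gives its exogenous version.

Fix $M\ge1$. Let $\tilde\nu=(\nu_a)$ if $\max_j|a_j|\le M\sqrt N$, and let $\tilde\nu$ be a dummy symbol otherwise. The entropy of $\tilde\nu$ is at most $CM\epsilon^{-1}\sqrt N\log n$.

Applying a common permutation to the first $q$ pairs of every block preserves the joint law and leaves all $a_j$ and $\zeta_j$ unchanged. Hence the conditional mutual information $I(U^t;\tilde\nu\mid\mathcal Z)$ does not depend on $t$. Mutual information is superadditive over independent variables, so
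$$I(U^1;\tilde\nu,\mathcal Z)=I(U^1;\tilde\nu\mid\mathcal Z)\le\frac1qI(U^1,\dots,U^q;\tilde\nu\mid\mathcal Z)\le\frac{CM(l_n\log n)^{3/2}}{n}\to0.$$
Pinsker's inequality gives $\limsup\Delta_n\le2\limsup P(\max_j|a_j|>M\sqrt N)$. Let $M\to\infty$. $\Box$

### 4.5 Proof of Theorem 5

Write $u_j$ for $u_{k_j}$, and put $G=\sum_jZ_ju_j$ and $V=\sum_jZ_j^2$. The vector $z$ has a density and $V$ is a nonzero analytic function of it, so $V>0$ almost surely. Under the null, $\tilde T=G/\sqrt V$. We shall show that
$$|EG|\ge\frac{cN}{\sqrt m},\qquad EV\le CN^{2-H},\qquad\operatorname{var}G\le EV+o(N^2/m).\tag{12}$$

These bounds imply $\operatorname{var}G+EV\le(CmN^{-H}+o(1))(EG)^2$. In case (a), it follows that $G/EG\to_P1$ and $V/(EG)^2\to_P0$, so $|\tilde T|\to_P\infty$. Since $\tilde T$ is $N(0,1)$ under exogeneity, $\Delta_n\to1$. For (b), note that $G$ has mean zero and second moment $EV$ under exogeneity. The Cauchy–Schwarz inequality gives $(EG)^2\le2\Delta_n(EG^2+EV)$, which bounds $\Delta_n$ away from zero.

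*Step 1: the mean.* Terms with $i\le j$ have mean zero. For $i>j$, Gaussian integration by parts gives
$$E[u_j\psi(z_i-z_j)]=\delta m^{-H}\phi_{k_i-k_j-1}\int\lambda e^{-\lambda^2\operatorname{var}(z_i-z_j)/2}\chi(\lambda)\,d\lambda.$$
By A3, all these terms have the sign of $\delta$. By A3 and Lemma 3(c), each gap of length at most $2m$ contributes at least $cm^{d-1-H}=cm^{-1/2}$ in absolute value. This proves the first bound in (12).

*Step 2: a representation.* By Lemma 3(b), there is an $\varepsilon\in(0,1]$ with $\varepsilon^2\le C/m$ such that $B=\operatorname{cov}(z,u)/\varepsilon$ satisfies $BB'\preceq\delta^2\operatorname{var}(z)$. As in Section 4.2, we may write
$$z=g+B\eta,\qquad u=\varepsilon\eta+\sqrt{1-\varepsilon^2}\,\zeta.$$
Here $g,\eta,\zeta$ are independent and Gaussian, $\eta,\zeta\sim\gamma_N$, and $\operatorname{var}(g)\succeq(1-\delta^2)\operatorname{var}(z)$.

Let $\mathcal F_j=\sigma(\eta,g_1,\dots,g_j)$. For $i>j$, put $t_{ij}=(k_i-k_j)/m\ge i-j$. A Gaussian conditional variance is the minimum of a quadratic form, so
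$$\operatorname{var}(z_i\mid\mathcal F_j)\ge(1-\delta^2)\operatorname{var}(z_i\mid z_1,\dots,z_j)\ge cm^{-2H}\sum_{q<k_i-k_j}\phi_q^2\ge ct_{ij}^{2H}.$$
Consequently, given $\mathcal F_j$,
$$z_i\text{ has density at most }Ct_{ij}^{-H},\qquad\sup_a\big|E[\psi(z_i-a)\mid\mathcal F_j]\big|\le Ce^{-ct_{ij}^{2H}}.\tag{13}$$
The second bound holds because $\chi$ is supported in $[1,2]$. We also use below that $\psi$ is a Schwartz function.

*Step 3: the instrument.* Expand the square and apply the second bound in (13), followed by the first. This gives
$$E\Big(\sum_{i>j}\psi(z_i-z_j)\Big)^2\le C\sum_{i>j}E|\psi(z_i-z_j)|\le CN^{1-H}.\tag{14}$$

Next let either $\omega_j=1$ for all $j$, or $\omega_j=\eta_j$ for all $j$. For any deterministic index set $I$,
$$\int E\Big(\sum_{j\in I}\omega_j\psi(z_j-a)\Big)^2da\le C|I|.$$
In the first case this follows from the second bound in (13). In the second case the summands are orthogonal, because $B$ is strictly lower triangular.

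Now take $I\subset\{1,\dots,i-1\}$ and split it into the blocks $2^q\le i-j<2^{q+1}$. Conditioning on $\mathcal F_{i-2^q}$ and using the density bound in (13), we find that the sum over a block, evaluated at $a=z_i$, has second moment at most $C2^{q(1-H)}$. By Minkowski's inequality,
$$E\Big(\sum_{j\in I}\omega_j\psi(z_j-z_i)\Big)^2\le CN^{1-H}.\tag{15}$$
Bounds (14) and (15) give $EV\le CN^{2-H}$.

*Step 4: the variance.* Put $G_\eta=\sum_{i,j}\eta_j\psi(z_i-z_j)$. Then $\operatorname{var}G\le\varepsilon^2\operatorname{var}G_\eta+EV$, so it suffices to prove $\operatorname{var}G_\eta=o(N^2)$. Set $R=(\log N)^{1/H}$ and divide the terms into three groups.

First, the terms with $i<j$ form a martingale in $j$. By (15), its variance is at most $CN^{2-H}$.

Second, consider the terms with $i>j$ and $t_{ij}>R$. For each $i$ having such terms, let $Y_i$ be their sum and let $p(i)$ be the largest $j$ involved. By (13),
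$$|E[Y_i\mid\mathcal F_{p(i)}]|\le Ce^{-c\log^2N}\sum_j|\eta_j|,$$
so the sum of these conditional means tends to zero in $L^2$. The variables $Y_i-E[Y_i\mid\mathcal F_{p(i)}]$ are uncorrelated when their indices differ by more than $R+1$. By (15), their sum has variance at most $CRN^{2-H}$.

Third, consider the terms with $i>j$ and $t_{ij}\le R$. Their sum is a function of $\eta$ and the increments $D_{ji}=z_i-z_j$, and its gradient has mean squared norm at most $CNR^2$. Lemma 3(c) gives $\operatorname{var}D_{ji}\le CR^2$. If $j'-j>2R$, projecting $D_{j'i'}$ on the innovations up to time $k_i$ gives, by the same lemma,
$$|\operatorname{cov}(D_{ji},D_{j'i'})|\le CR^2(j'-j)^{H-1}.$$
The absolute row sums of $\operatorname{var}(D)$ are therefore at most $CR^4N^H$. The covariance matrix of $(\eta,D)$ has norm at most $1+\|\operatorname{var}(D)\|$. The Gaussian Poincaré inequality then bounds the variance of this group by $CR^6N^{1+H}$.

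Since $0<H<1$, all three variances are $o(N^2)$. This proves (12). $\Box$

### 4.6 Proof of Lemma 1

We recall the argument of Han and Niles-Weed (2024). The matrix $\Gamma_{ij}=N^{-1}\int p_ip_j/\bar p$ is positive semidefinite and doubly stochastic. Let $1=\lambda_1\ge\dots\ge\lambda_N\ge0$ be its eigenvalues. Convexity of $t\mapsto1/t$ gives $\operatorname{tr}\Gamma\le3/2$, so $\sum_{i\ge2}\lambda_i\le1/2$.

Expanding the square of the density of $\mathbb P$ gives
$$1+\chi^2(\mathbb P\|\bar P^{\otimes N})=\frac{N^N}{N!}\operatorname{per}\Gamma.$$
By Wick's formula, $\operatorname{per}\Gamma=E\prod_i|Y_i|^2$, where $Y$ is circular complex normal with covariance $\Gamma$. Let $\mathcal E_i$ be independent standard exponentials. The arithmetic–geometric mean inequality bounds the right side above by
$$\frac1{N!}E\Big(\sum_i\lambda_i\mathcal E_i\Big)^N=\sum_{q_1+\dots+q_N=N}\prod_i\lambda_i^{q_i}\le\prod_{i\ge2}\frac1{1-\lambda_i}\le2.$$
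The lemma follows from $\mathrm{KL}\le\log(1+\chi^2)$. $\Box$

### 4.7 Proof of Lemma 2

We combine the exponential supermartingale of Bercu and Touati (2008) with the method of mixtures of de la Peña, Klass and Lai (2004).

Project on the first $p$ vectors of an orthonormal basis, marking projections by a superscript $p$. Let
$$V_a=\sum_{j\in I_a}\big(X_j^pX_j^{p\prime}+E[X_j^pX_j^{p\prime}\mid\mathcal G_{j-1}]\big),$$
so that $\operatorname{tr}V_a\le T_a$. For deterministic $\lambda_a\in\mathbb R^p$, the variables $\lambda_{a(j)}'X_j^p$ are martingale differences. The inequality $e^{t-t^2/2}\le1+t+t^2/2$ therefore gives, when finitely many $\lambda_a$ are nonzero,
$$E\exp\sum_a\big(\lambda_a'M_a^p-\tfrac12\lambda_a'V_a\lambda_a\big)\le1.$$

Fix a nonzero, finitely supported sequence $\mathbf j=(j_a)$ of nonnegative integers. Take $\lambda_a=0$ if $j_a=0$, and otherwise integrate $\lambda_a$ against $N(0,2^{-j_a}I_p)$. Each integral equals
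$$\det(I+2^{-j_a}V_a)^{-1/2}\exp\big\{\tfrac12M_a^{p\prime}(2^{j_a}I+V_a)^{-1}M_a^p\big\}.$$
Use $V_a\preceq T_aI$ and $\log\det(I+2^{-j_a}V_a)\le2^{-j_a}T_a$, and let $p\to\infty$. We obtain $Ee^{Y(\mathbf j)}\le1$, where
$$Y(\mathbf j)=\frac12\sum_{a:j_a>0}\Big(\frac{\|M_a\|^2}{2^{j_a}+T_a}-2^{-j_a}T_a\Big).$$

Let $A(\mathbf j)=1+\max\{|a|:j_a>0\}$ and $\pi(\mathbf j)=\exp\{-2A(\mathbf j)-2\sum_a|\nabla^2j_a|\}$. A sequence with $A(\mathbf j)=q$ is determined by $2q+1$ integer second differences. Since $\sum_{t\in\mathbb Z}e^{-2|t|}<e^{1/3}$,
$$\sum_{\mathbf j}\pi(\mathbf j)\le\sum_{q\ge1}e^{-2q+(2q+1)/3}<1.$$
Thus $E[\pi(J)e^{Y(J)}]\le1$ for the random sequence $J$. Rearrange the inequality
$$Y(J)+\log\pi(J)\le\pi(J)e^{Y(J)}-1$$
and take expectations. The lemma follows, because $A(J)=A$ and $N_a\le2^{J_a}\le2N_a$ when $N_a\ge1$. $\Box$

### 4.8 Proof of Lemma 3

Fix $a\in\mathbb R^N$. Then $a'x=\sum_ig_i\xi_i$ with $g_i=\sum_{p:k_p\ge i}a_p\phi_{k_p-i}$. Hence $\operatorname{var}(a'x)=\|g\|^2$ and $\operatorname{cov}(a'x,e_j)=g_{k_j+1}$.

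(a) Take a smooth $\theta$ supported in $(-1/2,1/2)$ with $\theta(0)=1$, and put $v_k=\sum_ja_j\theta((k-k_j)/m)$. Then $v_{k_j}=a_j$, $v_k=0$ for $k\le0$, and
$$\|v\|^2\le Cm\|a\|^2,\qquad\|\nabla^2v\|^2\le Cm^{-3}\|a\|^2.$$
Since $t^{2d}\le m^{-2d}(1+m^4t^4)$ for $t\ge0$, Parseval's identity gives $\|(1-L)^dv\|^2\le Cm^{1-2d}\|a\|^2$.

Let $h$ be the restriction of $b(L)(1-L)^dv$ to $\{1,\dots,n\}$. By A2(b), $\|h\|^2\le Cm^{1-2d}\|a\|^2$, and $\sum_{i=1}^k\phi_{k-i}h_i=v_k$ for $k\le n$. Therefore
$$\|a\|^2=\sum_ja_jv_{k_j}=\sum_ig_ih_i\le Cm^{1/2-d}\|g\|\,\|a\|,$$
which proves (a).

(b) The claim is trivial if $m<4$. Otherwise let $1\le t\le m/4$ and $j<N$, noting that $g_{k_N+1}=0$. For $p>j$ we have $k_p-k_j-2t\ge(p-j)m/2$. A second difference of step $t$ is a sum of $t^2$ unit second differences, so A2(a) gives
$$|g_{k_j+1}-2g_{k_j+1+t}+g_{k_j+1+2t}|\le Cm^{d-1}\sum_{p>j}(p-j)^{d-3}|a_p|.$$
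By Young's inequality and part (a), the sum over $j$ of the squares of the right side is at most $Cm^{2d-2}\|a\|^2\le C\|g\|^2/m$. Thus
$$\sum_jg_{k_j+1}^2\le C\sum_{j<N}\big(g_{k_j+1+t}^2+g_{k_j+1+2t}^2\big)+\frac{C\|g\|^2}{m}.$$
Average over $t=1,\dots,[m/4]$. Each $g_i^2$ occurs at most twice in the resulting sum, so $\sum_jg_{k_j+1}^2\le C\|g\|^2/m$.

(c) By A2(a), $|\phi_{i+t}-\phi_i|\le Ct(i+1)^{d-2}$. The squared norm of the conditional expectation is therefore at most $Ct^2\sum_{i\ge s}i^{2d-4}\le Ct^2s^{2H-2}$. Taking $s=t$ bounds the contribution of the innovations up to time $k-t$ by $Ct^{2H}$. The later innovations contribute at most $C\sum_{i<2t}(i+1)^{2d-2}\le Ct^{2H}$. $\Box$
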